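\documentclass[twoside,11pt,leqno]{article}
\usepackage{amssymb,amsmath}
\newcommand{\oR}{{\mathbb R}}
\newcommand{\oN}{{\mathbb N}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\left\langle #1 \right\rangle}
\newtheorem{res}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{thm}{Theorem}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill $\square$ \\}

\begin{document}

\begin{center}
{\Large\bf Crystallisation and a cube root law for the optimal thinning of hard core point processes}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract} \noindent
We consider van Lieshout's Markov decision problem in which a planar marked point pattern is thinned for a reward proportional to the marks and new points must respect a hard core distance. Starting from an empty square window, we measure the loss of a policy relative to a close packed plantation that is replanted without delay. We show that a rule which retains only points near the sites of a dilated triangular lattice minimises this loss up to a constant factor. This holds for all growth functions, mark distributions, death probabilities and discount factors, provided that the intensity of the births is bounded below and their product densities up to order three are bounded above. The factor depends only on the ratio of these bounds. Policies with a small loss necessarily produce hexagonal order over long distances.

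For logistic growth from seedlings of a single size that take $H$ epochs to mature, with discount and death rates proportional to $1/H$ and a window of side at least $H^{1/3}$, the minimal loss has exact order $H^{-1/3}$ for every hard core birth process of fixed intensity. In this regime, with Strauss births, the loss of French thinning stays bounded away from zero, whatever its threshold.
\end{abstract}

\section{Introduction}

In a Markov decision process, a controller observes a state $X_t$ at each epoch $t\in\oN_0$, chooses an action $Y_t$ and collects a reward $r_t$. The law of the next state depends on $X_t$ and $Y_t$ only. The aim is to find a policy $\phi$, possibly randomised and history dependent, that maximises
\[
v^\phi_\alpha(x)=\EE^\phi\left[\sum_{t=0}^\infty \alpha^t r_t \mid X_0=x\right], \qquad 0<\alpha<1 .
\]
Dynamic programming characterises the supremum $v^*_\alpha$ on very general state spaces \cite{BertShrev78,Pute94}. When the state is a large spatial pattern, however, it gives little idea of the size of $v^*_\alpha$ or of what good actions look like.

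Van Lieshout \cite{Lies24} formulated forest harvesting as such a problem. The states are patterns of trees marked by size, the actions are thinnings, and the reward is the total size of the felled trees. For Poisson births and logistic growth she proved that French thinning, which fells all trees above a threshold size, is optimal. For the model in which new trees must keep a hard core distance from the standing ones, she gave upper and lower bounds on $v^*_\alpha$. Her simulations show that these bounds separate as births become dense. Neither the value nor a good policy was identified in that case, which is the one in which trees really compete for land.

Tree level harvesting rules have mostly been studied numerically \cite{Fran20,Pukk15}. Hirsch and Last \cite{HirsLast18} and B{\l}aszczyszyn and Hirsch \cite{BlasHirs21} treat existence and uniqueness of optimal thinnings of a single pattern that is known in advance, and De Jongh et al.\ \cite{Jong25} study the control of Ising dynamics. For an uncontrolled model of growing discs, Talbot \cite{Talb25} fits a power law to the approach of the simulated density to its limit. As far as we know, the bounds in \cite{Lies24} are the best available for the hard core decision problem.

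In this paper we determine the optimal reward from bare land in the dense regime, including the order of its leading correction. Take the hard core distance as the unit of length. Our benchmark is a close packed plantation in which every empty site is replanted at once and each site is managed by Faustmann's rule \cite{Faus49,Reed84}. No policy earns more. A {\em lattice rule} retains only seedlings that fall in discs of diameter $\delta$ around the sites of a triangular lattice with spacing $1+\delta$. It wastes a fraction of order $\delta$ of the land, and for birth intensity $\beta$ an empty site waits about $1/(\beta\delta^2)$ epochs for a seedling. If a rotation lasts $\tau$ epochs, the best compromise loses a fraction of order $(\beta\tau)^{-1/3}$ of the benchmark.

The main result, Theorem~\ref{t:main}, is that no policy can improve on the loss of the best lattice rule by more than a constant factor. It holds for all growth functions, mark distributions, death probabilities and discount factors, under bounds on the product densities of the births that are satisfied by the Strauss process used in \cite{Lies24}. Competing policies may adapt the positions of new trees to those of the old ones, rebuild whole regions, or trade location against seedling size. For logistic growth over long rotations, Theorem~\ref{t:logistic} obtains the exponent $1/3$ with no assumption on the hard core birth process beyond bounds on its intensity.

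The proofs use several classical ideas. Charging a rent for an occupied site is a Lagrangian device, as in \cite{Whit88}. Confining discs to cells is familiar from free volume theory \cite{SalsWood62}. The packing bound and its proof by truncated Voronoi cells are those of \cite{Feje53}, and stability estimates of a similar kind are used in \cite{Fern20,Maga18}. The new step is dynamic. In a nearly close packed stand, a fixed fraction of the trees must have been born almost in contact with two others, and such births are rare under every policy. Charging these trees a different rent turns their scarcity into a bound on the reward.

Section~\ref{S:model} defines the model and evaluates the lattice rule. Section~\ref{S:bounds} proves the matching bound for arbitrary policies and shows that good policies make the stand crystallise. Section~\ref{S:logistic} specialises to logistic growth and compares the lattice rule with French thinning. We end with some open questions.

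\section{Hard core model and lattice rules}
\label{S:model}

\subsection{Definition of the model}

We use the model of \cite[Section~3]{Lies24}, with lengths and marks measured in units of the hard core distance $K$ and with unit price. In the original units, $\beta$ and $L$ below should be read as $\beta K^2$ and $L/K$.

Let $W=[0,L]^2$ with $L\ge2$. A pattern in $W$ is {\em admissible} if all its inter-point distances exceed $1$. Marks lie in $[0,1]$, the growth function $g:[0,1]\to[0,1]$ is continuous with $g(m)\ge m$, and $g^{(n)}$ is its $n$-fold composition. At epoch $t$ the controller retains a subset $Y_t$ of the admissible marked pattern $X_t$ and earns
\[
r_t=\sum_{(x,m)\in X_t\setminus Y_t} m .
\]
The next state is generated as follows.
\begin{itemize}
\item Each $(x,m)\in Y_t$ independently dies with probability $p_d\in(0,1)$, and otherwise becomes $(x,g(m))$.
\item An independent copy $B_{t+1}$ of a point process $B$ with admissible realisations is drawn. Its points receive independent marks with distribution $\nu$.
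\item The points of $B_{t+1}$ at distance more than $1$ from $Y_t$ are {\em admitted}. They form the set $I_{t+1}$, and $X_{t+1}$ consists of $I_{t+1}$ and the survivors.
\end{itemize}
We start from $X_0=\emptyset$. Note that $Z_t=Y_t\cup I_{t+1}$ is admissible too.

Write $n(\cdot)$ for cardinality, $|\cdot|$ for area or Euclidean norm, and $b(x,r)$ for a closed ball. Throughout we assume the first of the following conditions. The second is imposed only where stated.
\begin{itemize}
\item[(B1)] For some $\beta>0$, $\EE\, n(B\cap D)\ge\beta|D|$ for all Borel sets $D\subset W$.
\item[(B2)] For some $\Lambda\ge1$ and $k=1,2,3$, the $k$-th order product density of $B$ exists and is at most $(\Lambda\beta)^k$.
\end{itemize}
An open disc of diameter $1$ holds at most one point of $B$, so $\beta\le4/\pi$.

For the Strauss hard core process \cite{KellRipl76} with activity $\zeta$, the product density at an admissible $k$-tuple equals $\zeta^k$ times the probability that $B$ avoids the $k$ unit balls around its points. It therefore lies between $(\zeta e^{-\pi\zeta})^k$ and $\zeta^k$. Hence both conditions hold, with $\beta=\zeta e^{-\pi\zeta}$ and $\Lambda=e^{\pi\zeta}$.

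An admissible pattern $\zz$ has at most $N=2(L+2)^2/\sqrt3$ points (see Lemma~\ref{l:geom}). We call $e(\zz)=N-n(\zz)$ its {\em deficit}. For a sequence of random variables $f_t$ generated under a given policy, put
\[
\av{f_t}=\frac{1-\alpha}{N}\sum_{t=0}^\infty\alpha^t\,\EE f_t .
\]
Thus $\av{n(Y_t)}$ is a discounted time average of the density relative to close packing.

\subsection{The reward of a single site}

Set $\gamma=\alpha(1-p_d)$, $\Gamma_n=\sum_{i=0}^{n-1}\gamma^i$ and $T=1/(1-\gamma)$. If a rent $\rho\ge0$ is charged each time a tree is retained, a tree with mark $m$ is worth
\[
s_\rho(m)=\sup_{n\in\oN_0}\left\{\gamma^n g^{(n)}(m)-\rho\,\Gamma_n\right\}.
\]
Clearly $m\le s_\rho(m)\le1$ and
\begin{equation}
s_\rho(m)=\max\left\{m,\ \gamma s_\rho(g(m))-\rho\right\}.
\label{e:bellman}
\end{equation}
The function $S(\rho)=\int s_\rho\,d\nu$ is convex, non-increasing and Lipschitz with constant $T$. We assume that $S(0)>0$, since otherwise every policy earns nothing.

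For $q\in[0,1]$, let $\rho(q)$ be the unique solution of
\begin{equation}
\rho=\alpha q\,S(\rho).
\label{e:rent}
\end{equation}
It is non-decreasing in $q$ and positive for $q>0$. One may think of $\rho(q)/(1-\alpha)$ as the value of an isolated site that, while empty, receives a seedling with probability $q$ per epoch. If $\nu$ is concentrated at $m_0$, then
\begin{equation}
\rho(q)=\max_{n\in\oN_0}\frac{\alpha q\,\gamma^n g^{(n)}(m_0)}{1+\alpha q\,\Gamma_n},
\label{e:faustmann}
\end{equation}
a discrete Faustmann formula.

Write $\rho_1=\rho(1)$ and let $\ell(q)=1-\rho(q)/\rho_1$ be the fraction lost by waiting for seedlings. Let $\tau\in[0,T]$ be $-\alpha$ times the left derivative of $S$ at $\rho_1$. This is the mean discounted length of a rotation. In particular, if $\nu$ is concentrated at $m_0$ and $n$ attains the supremum in $s_{\rho_1}(m_0)$, then $\tau\ge\alpha\Gamma_n$.

\begin{res}\label{l:site}
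For $q\in[0,1]$,
\[
\frac{1-q}{1+qT}\le\ell(q)\le\frac{1-q}{1+q\tau}.
\]
\end{res}

\begin{proof}
Put $D=\rho_1-\rho(q)\ge0$. By convexity and the Lipschitz bound,
\[
\tau D\le\alpha\left[S(\rho(q))-S(\rho_1)\right]\le TD .
\]
By (\ref{e:rent}), $q$ times the middle expression is $\rho(q)-q\rho_1=(1-q)\rho_1-D$. Solve for $D$.
\end{proof}

\subsection{Lattice rules and their reward}

The benchmark $V$, the {\em loss} of a policy $\phi$ and the minimal loss are
\[
V=\frac{N\rho_1}{1-\alpha},\qquad
\eps(\phi)=1-\frac{v^\phi_\alpha(\emptyset)}{V}=1-\frac{\av{r_t}}{\rho_1},\qquad
\eps^*=1-\frac{v^*_\alpha(\emptyset)}{V}.
\]
The following lemma allows different classes of trees to be charged different rents.

\begin{res}\label{l:account}
Fix a policy and $\rho\ge0$. Suppose that points are selected on admission by a rule that may use the earlier history and the locations of the new points, but not their marks. Let primes denote restriction to the selected points. Then
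\[
\av{\sum_{(x,m)\in X'_t\setminus Y'_t}s_\rho(m)}\le\rho\av{n(Y'_t)}+\alpha S(\rho)\av{n(I'_{t+1})}.
\]
Equality holds if $s_\rho(m)>m$ whenever a selected point with mark $m$ is retained.
\end{res}

\begin{proof}
Let $U_t=\sum_{(x,m)\in X'_t}s_\rho(m)$. By (\ref{e:bellman}),
\[
U_t\ge\sum_{(x,m)\in X'_t\setminus Y'_t}s_\rho(m)+\sum_{(x,m)\in Y'_t}\left[\gamma s_\rho(g(m))-\rho\right],
\]
with equality under the stated condition. Since the new marks are independent of the selection,
\[
\alpha\,\EE U_{t+1}=\gamma\,\EE\sum_{(x,m)\in Y'_t}s_\rho(g(m))+\alpha S(\rho)\,\EE\, n(I'_{t+1}).
\]
Finally, $\av{U_t-\alpha U_{t+1}}=0$ because $U_0=0$ and $0\le U_t\le N$.
\end{proof}

For $0<\delta\le1$, put $q_\delta=\pi\beta\delta^2/4\le1$. Take a triangular lattice with spacing $1+\delta$ and translate it so that $[1/2,L-1/2]^2$ contains as many sites as possible. Place an open disc of diameter $\delta$ around each of these sites. The {\em lattice rule} $\phi_\delta$ retains $(x,m)$ if and only if $x$ lies in one of the discs and $s_{\rho(q_\delta)}(m)>m$. It is deterministic and stationary, and treats each point separately.

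\begin{thm}\label{t:lattice}
Assume (B1). Every policy $\phi$ satisfies
\begin{equation}
\eps(\phi)\ge\av{e(Z_t)}+\frac1{\rho_1}\av{\sum_{(x,m)\in X_t\setminus Y_t}\left[s_{\rho_1}(m)-m\right]}\ge0,
\label{e:upper}
\end{equation}
and the lattice rules satisfy
\begin{equation}
\eps(\phi_\delta)\le2\delta+\ell(q_\delta)+6/L .
\label{e:lower}
\end{equation}
\end{thm}

\begin{proof}
Apply Lemma~\ref{l:account} to all points, with rent $\rho_1=\alpha S(\rho_1)$. Its right hand side is $\rho_1\av{n(Z_t)}=\rho_1(1-\av{e(Z_t)})$, and (\ref{e:upper}) follows.

For (\ref{e:lower}), let $M$ be the number of discs. Averaging over translations gives
\[
M\ge\frac{2(L-1)^2}{\sqrt3\,(1+\delta)^2}\ge N(1-6/L)(1+\delta)^{-2}.
\]
Select the points that lie in a disc and take $\rho=\rho(q_\delta)$. Under $\phi_\delta$ equality holds in Lemma~\ref{l:account}, and every selected point that is felled has $s_\rho(m)=m$.

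A disc holds at most one point of $Y_t$, and points in different discs are more than $1$ apart. Hence all births in the $M-n(Y_t)$ empty discs are admitted, and $\EE\,n(I'_{t+1})\ge q_\delta(M-\EE\, n(Y_t))$ by (B1). As $\alpha q_\delta S(\rho)=\rho$, we obtain $\av{r_t}\ge\rho M/N$. This implies (\ref{e:lower}).
\end{proof}

For logistic growth, the lattice rule acts as a French thinning on the trees that it accepts. Indeed,
\[
s_\rho(m)-m=\sup_n\sum_{i<n}\gamma^i\chi(g^{(i)}(m)),\qquad \chi(m)=\gamma g(m)-m-\rho .
\]
The function $\chi$ is concave and negative at $0$ and $1$, so it is positive on an interval $(d_-,d_+)$, if at all. Marks in this interval are retained and marks of at least $d_+$ are felled. If a mark $m\le d_-$ is retained, then so is $g(m)$. An accepted seedling is therefore kept until it dies or reaches size $d_+$.

\section{Sharp bounds for the minimal loss}
\label{S:bounds}

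In this section $c$ and $C$ denote positive constants that may change from line to line. They depend only on $\Lambda$, and are absolute where (B2) is not assumed.

\subsection{Nearly close packed patterns}

Fix $\delta_0=1/100$. For a point $y$ of an admissible pattern, let $d_6(y)$ be the distance to its sixth nearest neighbour, or $\infty$ if there is none. Define the {\em gap} $\sigma(y)=\min\{\delta_0,\,d_6(y)-1\}$.

\begin{res}\label{l:geom}
Let $\zz$ be an admissible pattern in $W$.
\begin{itemize}
\item[(a)] $e(\zz)\ge c\sum_{y\in\zz}\sigma(y)+cN/L$. In particular, for $0<\delta\le\delta_0$, at most $Ce(\zz)/\delta$ points have a gap of $\delta$ or more.
\item[(b)] For $\delta\le\delta_0$, two other points of $\zz$ within distance $1+\delta$ of $y\in\zz$ subtend an angle of at least $\pi/3-1.2\delta$ at $y$. Hence there are at most six such points. If $\sigma(y)<\delta_0$, the angles between consecutive members of its six nearest neighbours differ from $\pi/3$ by at most $6\sigma(y)$. Moreover, for every $u\in\oR^2$, one of these neighbours $y'$ satisfies
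\begin{equation}
|y'-u|^2\le|y-u|^2-1.7\,|y-u|+(1+\sigma(y))^2 .
\label{e:step}
\end{equation}
\item[(c)] The free set $F(\zz)$ of locations in $W$ at distance more than $1$ from $\zz$ is covered by at most $e(\zz)$ closed unit balls.
\end{itemize}
\end{res}

\begin{proof}
(a) Let $r=1/\sqrt3$. The cell of $y$ is the set of locations in $b(y,r)$ that are strictly closer to $y$ than to any other point of $\zz$. The cells are disjoint and lie in a square of side $L+2r$.

A point $y'$ with $|y-y'|<2r$ cuts a segment off $b(y,r)$. Its half-angle $\theta$ satisfies $\cos\theta=|y-y'|/(2r)$, so $\theta<\pi/6$. Its area is $\theta f(\theta)$, where
\[
f(\theta)=\frac13\left(1-\frac{\sin2\theta}{2\theta}\right)
\]
has a positive derivative on $(0,\pi/6]$. Different segments are disjoint. Otherwise three points of $\zz$ would lie in a ball of radius $r$, and two of them would subtend an angle of at most $2\pi/3$ at its centre and so be at most $1$ apart. Thus the half-angles sum to at most $\pi$.

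At most five points are closer to $y$ than $1+\sigma(y)$, and all other points have $\theta\le\pi/6-\sigma(y)$. The total area cut off is therefore at most
\[
\frac{5\pi}6f\left(\frac\pi6\right)+\frac\pi6f\left(\frac\pi6-\sigma(y)\right)\le\pi f\left(\frac\pi6\right)-c\,\sigma(y).
\]
Since $\pi r^2-\pi f(\pi/6)=\sqrt3/2$, the cell has area at least $\sqrt3/2+c\,\sigma(y)$. Sum over $y$ and use $(L+2)^2-(L+2r)^2\ge cN/L$.

(b) If the two distances to $y$ are $a_1,a_2\in(1,1+\delta]$, the cosine of the angle is less than $(a_1^2+a_2^2-1)/(2a_1a_2)$. This expression increases in $a_1$ and $a_2$. So the angle is at least $2\arcsin(1/(2+2\delta))\ge\pi/3-1.2\delta$. The claim about consecutive angles follows because six of them sum to $2\pi$. Finally, the direction of $u-y$ is within $\pi/6+3\delta_0$ of that of some neighbour, and $2\cos(\pi/6+3\delta_0)>1.7$. The law of cosines gives (\ref{e:step}).

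(c) Take a maximal admissible subset of $F(\zz)$. Its union with $\zz$ is admissible, so it has at most $e(\zz)$ points. By maximality, the unit balls around them cover $F(\zz)$.
\end{proof}

Let $0<\delta\le\delta_0$. A point $y\in I_{t+1}$ is {\em $\delta$-tight} if there are two other points $y_1,y_2\in Z_t$ within distance $1+\delta$ of $y$ such that $|y_1-y_2|\le9/5$. It keeps this label for the rest of its life, and $I^\delta_t$ and $Y^\delta_t$ denote the tight points of $I_t$ and $Y_t$. The label does not depend on the new marks.

Among any three points within distance $1+\delta$ of $y$, two subtend an angle of at most $2\pi/3$ at $y$ and so are at most $\sqrt3(1+\delta)<9/5$ apart. Hence a point of $I_{t+1}$ with three such neighbours in $Z_t$ is $\delta$-tight.

The next two lemmas show that tight points are rarely born, and yet make up a fixed fraction of any dense stand.

\begin{res}\label{l:rare}
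Assume (B1) and (B2). For every policy, every $t$ and $0<\delta\le\delta_0$,
\begin{eqnarray}
\EE\,n(I^\delta_{t+1})&\le&C\beta\delta^2\,\EE\,e(Y_t), \label{e:rare}\\
\EE\,e(Y_t)&\le&C\,\EE\,e(Z_t). \label{e:YZ}
\end{eqnarray}
If one counts only the tight points for which both $y_1$ and $y_2$ can be chosen in $Y_t$, then (\ref{e:rare}) requires (B2) for $k=1$ only.
\end{res}

\begin{proof}
Condition on the history up to and including $Y_t$. By Lemma~\ref{l:geom}(c), for (\ref{e:rare}) it suffices to bound the expected number of tight points $y$ in a unit ball $b(w,1)$ by $C\beta\delta^2$. The points $y_1,y_2$ then lie in $b(w,3)$, which contains at most $49$ points of $Y_t$. An annulus with radii $1$ and $1+\delta$ has area at most $7\delta$.

Suppose first that $y_1,y_2\in Y_t$. Then $y$ lies in the intersection of the annuli around them. On this set the map $y\mapsto(|y-y_1|,|y-y_2|)$ is at most two-to-one, and its Jacobian has modulus $\sin\theta$, where $\theta$ is the angle subtended at $y$. Lemma~\ref{l:geom}(b) gives $\theta\ge1$, and $|y_1-y_2|\le9/5$ gives $\cos\theta\ge-0.62$. Hence $\sin\theta\ge1/2$ and the intersection has area at most $4\delta^2$. This case contributes at most $49^2\cdot4\Lambda\beta\delta^2$.

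If one of $y_1,y_2$ belongs to $Y_t$ and the other to $B_{t+1}$, the bound on the second order product density gives a contribution of at most $49(\Lambda\beta)^2(7\delta)^2$. If both belong to $B_{t+1}$, the third order bound gives at most $\pi(\Lambda\beta)^3(7\delta)^2$. Since $\beta\le4/\pi$, this proves (\ref{e:rare}).

A point of $I_{t+1}$ whose gap in $Z_t$ is less than $\delta$ is $\delta$-tight. By Lemma~\ref{l:geom}(a),
\[
e(Y_t)=e(Z_t)+n(I_{t+1})\le(1+C/\delta)\,e(Z_t)+n(I^\delta_{t+1}).
\]
Choose $\delta$, depending only on $\Lambda$, so that the factor $C\beta\delta^2$ in (\ref{e:rare}) is at most $1/2$. Taking expectations yields (\ref{e:YZ}).
\end{proof}

\begin{res}\label{l:many}
For every policy, every $t$ and $0<\delta\le\delta_0$,
\[
n(Y^\delta_t)\ge N/4-Ce(Y_t)/\delta .
\]
\end{res}

\begin{proof}
Join two points of $Y_t$ if they are at most $1+\delta$ apart. By Lemma~\ref{l:geom}, all degrees are at most six, and all but $k\le Ce(Y_t)/\delta$ of them equal six. So there are at least $3(n(Y_t)-k)$ edges.

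Orient each edge from its younger to its older end, breaking ties arbitrarily. If $y$ was admitted at epoch $j+1$, all its out-neighbours belong to $Z_j$. A point that is not $\delta$-tight therefore has out-degree at most two. Counting edges,
\[
3(n(Y_t)-k)\le2\,n(Y_t)+4\,n(Y^\delta_t).
\]
Substitute $n(Y_t)=N-e(Y_t)$.
\end{proof}

\subsection{Bounds for the optimal discounted total expected reward}

Define
\[
\Delta=\inf_{0<\delta\le1}\left\{\delta+\ell(\pi\beta\delta^2/4)\right\}\le1 .
\]
This number is computed from the single site problem alone.

\begin{thm}\label{t:main}
Assume (B1) and (B2). There is a constant $c>0$, depending only on $\Lambda$, such that for all $g$ and $\nu$ with $S(0)>0$, all $p_d,\alpha\in(0,1)$ and all $L\ge2$,
\[
c\left(\Delta+\frac1L\right)\le\eps^*\le\inf_{0<\delta\le1}\eps(\phi_\delta)\le2\Delta+\frac6L .
\]
\end{thm}

\begin{proof}
The upper bounds follow from (\ref{e:lower}). For the lower bound, fix any policy $\phi$ and write $\eps=\eps(\phi)$ and $\mu=\av{e(Y_t)}$. By (\ref{e:upper}), (\ref{e:YZ}) and Lemma~\ref{l:geom}(a),
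\begin{equation}
c/L\le\mu\le C\eps .
\label{e:mu}
\end{equation}
It remains to show that $\Delta\le C\eps$.

Let $C_1$ be the constant in Lemma~\ref{l:many} and $C_2\ge1$ that in (\ref{e:rare}). Put $\delta=8C_1\mu$ and $\delta'=2\sqrt{C_2}\,\delta$. If $\delta'>\delta_0$, then $\eps\ge c\ge c\Delta$ by (\ref{e:mu}). Otherwise both lemmas apply and, with $q=q_{\delta'}\ge C_2\beta\delta^2$,
\[
\av{n(Y^\delta_t)}\ge\frac18,\qquad\av{n(I^\delta_{t+1})}\le q\mu .
\]
Now apply Lemma~\ref{l:account} twice: to the $\delta$-tight points with rent $\rho(q)$, and to all other points with rent $\rho_1$. Since $m\le s_\rho(m)$ and $\alpha qS(\rho(q))=\rho(q)$,
\begin{eqnarray*}
\av{r_t}&\le&\rho(q)\av{n(Y^\delta_t)}+\rho(q)\,\mu+\rho_1\av{n(Y_t)-n(Y^\delta_t)+n(I_{t+1})}\\
&\le&\rho_1\av{n(Z_t)}-\frac{\rho_1-\rho(q)}8+\rho_1\mu .
\end{eqnarray*}
Divide by $\rho_1$ and use $\av{n(Z_t)}\le1$ to obtain $\ell(q)\le8(\eps+\mu)$. By (\ref{e:mu}),
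\[
\Delta\le\delta'+\ell(q_{\delta'})\le C\eps .
\]
\end{proof}

The theorem is informative when $\Delta$ is small. The next result shows that this is so when many seedlings fall on the land of one tree during a rotation.

\begin{cor}\label{c:cube}
Assume (B1), (B2) and $\tau>0$. Then
\[
c\,(1+\beta T)^{-1/3}\le\eps^*\le3\left(\frac4{\pi\beta\tau}\right)^{1/3}+\frac6L .
\]
The upper bound does not require (B2).
\end{cor}

\begin{proof}
Let $\delta=(4/(\pi\beta\tau))^{1/3}$. If $\delta>1$, the upper bound is trivial. Otherwise $\ell(q_\delta)\le1/(q_\delta\tau)=\delta$ by Lemma~\ref{l:site}, and (\ref{e:lower}) applies.

For the lower bound, put $z=1+\beta T$. If $\delta<z^{-1/3}/2$, then $q_\delta\le1/4$ and $q_\delta T\le z^{1/3}$, so Lemma~\ref{l:site} gives $\ell(q_\delta)\ge\frac38z^{-1/3}$. Hence $\Delta\ge\frac38z^{-1/3}$, and Theorem~\ref{t:main} applies.
\end{proof}

The two bounds have the same order in large windows whenever $\beta T\ge1$ and $\tau$ is comparable to $T$, that is, whenever discounting or mortality is appreciable over one rotation.

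Condition (B2) cannot simply be dropped from Theorem~\ref{t:main}. Fix $\alpha$, let $\nu$ be a point mass, and let $B$ be a uniformly translated triangular lattice with spacing $1+\eta$, restricted to $W$. Consider the policy that keeps one whole generation for the Faustmann rotation, fells everything, and repeats. By (\ref{e:faustmann}) its loss tends to zero as $\eta,p_d\to0$ and $L\to\infty$, whereas $\Delta$ stays bounded away from zero.

The initial state matters little when $\alpha$ is close to $1$, because
\[
v^*_\alpha(\emptyset)\le v^*_\alpha(\xx)\le v^*_\alpha(\emptyset)+n(\xx).
\]
For the first inequality, fell all of $\xx$. For the second, a controller on bare land can simulate the trees of $\xx$ and fell at once any seedling that they would have blocked. The constants in Theorem~\ref{t:main} do not depend on $\alpha$, so as $\alpha\uparrow1$ its bounds also govern the long run yield from any initial stand.

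\subsection{Structure of nearly optimal stands}

For a point $y$ of an admissible pattern $\zz$, let
\[
\psi(y)=\frac16\sum_{j=1}^6e^{6i\theta_j},
\]
where the $\theta_j$ are the directions to its six nearest neighbours. This is the usual bond orientational order parameter \cite{NelsHalp79}. For $w\in W$, let $\Psi_\zz(w)=\psi(y)$, with $y$ the point of $\zz$ nearest to $w$. Ties are broken by a fixed rule, and $\Psi_\zz=0$ if $n(\zz)<7$. On a perfect triangular lattice $\Psi_\zz$ is a constant of modulus one that records the orientation.

\begin{cor}\label{c:crystal}
Assume (B1). For every policy $\phi$ and every $h\in\oR^2$,
\[
\av{e(Z_t)+\sum_{y\in Z_t}\sigma(y)}\le C\eps(\phi)
\]
and
\[
\av{\int_{W\cap(W-h)}\left|1-\Psi_{Z_t}(w+h)\overline{\Psi_{Z_t}(w)}\right|dw}\le C(1+|h|)\,\eps(\phi).
\]
If (B2) holds, the same is true with $Y_t$ in place of $Z_t$.
\end{cor}

\begin{proof}
By (\ref{e:upper}), (\ref{e:YZ}) and Lemma~\ref{l:geom}(a), it suffices to bound the integral by $C(1+|h|)e(\zz)$ for a fixed admissible $\zz$. Write $\Psi=\Psi_\zz$. The integrand is at most
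\begin{equation}
1-|\Psi(w)|^2+|\Psi(w+h)-\Psi(w)| .
\label{e:psi}
\end{equation}
Since $W$ is convex, we can split $h$ into steps of length at most one. So it is enough to bound the integral of (\ref{e:psi}) by $Ce(\zz)$ when $|h|\le1$. By Lemma~\ref{l:geom}(c), the locations $w$ for which $w$ or $w+h$ is free contribute at most $Ce(\zz)$.

For any other $w$, the points $y$ and $y^*$ nearest to $w$ and $w+h$ satisfy $|y-y^*|\le3$ and $|y^*-w|\le2$. Let $G(w)$ be the sum of the gaps of the points in $b(w,5)$. We claim that (\ref{e:psi}) is at most $CG(w)$. This is trivial if $G(w)\ge\delta_0$.

If $G(w)<\delta_0$, Lemma~\ref{l:geom}(b) applies to every point in the ball. The six terms that define $\psi$ at such a point differ from each other by at most $CG(w)$, so $1-|\psi|^2\le CG(w)$. Within the ball, being one of the six nearest neighbours is a symmetric relation, since no point has more than six others within distance $1+\delta_0$. The edge between two neighbours contributes the same term at both ends, so their values of $\psi$ differ by at most $CG(w)$. By (\ref{e:step}), from any point of the ball other than $y^*$ one can move to a neighbour and reduce the squared distance to $y^*$ by at least $0.67$. Thus $y$ is joined to $y^*$ by at most $14$ steps within $b(y^*,3)\subset b(w,5)$, which proves the claim.

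Finally, $\int G(w)\,dw\le25\pi\sum_y\sigma(y)\le Ce(\zz)$.
\end{proof}

Thus, on discounted time average, a policy with loss $\eps$ produces a stand whose density is within $O(\eps)$ of close packing and whose orientation is coherent over distances of order $1/\eps$. This applies in particular to optimal policies, although neither the births nor the reward need favour any lattice.

\section{Logistic growth over long rotations}
\label{S:logistic}

\subsection{The cube root law for arbitrary hard core births}

Fix $\lambda,\kappa_1,\kappa_2>0$ and let $H$ be large. In this section
\begin{equation}
g^{(n)}(m)=\frac1{1+(1/m-1)e^{-\lambda n}},\quad m_0=e^{-\lambda H},\quad\alpha=e^{-\kappa_1/H},\quad1-p_d=e^{-\kappa_2/H},
\label{e:regime}
\end{equation}
and $\nu$ is concentrated at $m_0$. A seedling thus takes about $H$ epochs to mature, and both discounting and mortality are appreciable over that time. Constants may now depend on $\lambda,\kappa_1,\kappa_2,\beta$ and $\Lambda$, but not on $H$ or $L$.

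Write $m_n=g^{(n)}(m_0)$ and let $n^*$ be a maximiser in (\ref{e:faustmann}) for $q=1$. It also attains the supremum in $s_{\rho_1}(m_0)$. We have $m_n\le e^{\lambda(n-H)}$ for all $n$, and $m_n\ge1/2$ for $n\ge H$. Taking $n=\lceil H\rceil$ in (\ref{e:faustmann}) gives $\rho_1\ge c/H$, whereas every $n\le H/2$ gives at most $e^{-\lambda H/2}$. Hence, for large $H$,
\begin{equation}
n^*>H/2,\qquad\tau\ge cH,\qquad c/H\le\rho_1\le C/H,\qquad m_n\le\rho_1/2\ \mbox{ for }n\le H/2 .
\label{e:facts}
\end{equation}

In this regime the upper bound of \cite{Lies24}, which ignores blocking, is of order $HV$. The lower bound charges an amount of order one for each retention. It reduces to the reward for felling all seedlings at once, which is exponentially small compared with $V$. The next theorem replaces these bounds by $v^*_\alpha(\emptyset)=V(1-\Theta(H^{-1/3}))$.

\begin{thm}\label{t:logistic}
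Assume (\ref{e:regime}), and let $B$ be any hard core process whose intensity function lies between $\beta$ and $\Lambda\beta$. There are constants $c,C,H_0>0$ such that for all $H\ge H_0$ and $L\ge H^{1/3}$,
\[
cH^{-1/3}\le\eps^*\le CH^{-1/3}.
\]
The upper bound is attained by a lattice rule.
\end{thm}

\begin{proof}
The upper bound follows from Corollary~\ref{c:cube} and (\ref{e:facts}). For the lower bound, we show that natural deaths force many tight births. Fix a policy with loss $\eps\le H^{-1/3}$, and put $\eta=\eps+1/H$ and $k=\lfloor H/2\rfloor$. Call a tree {\em doomed} if it is felled at or before epoch $k$.

We first show that few standing trees are doomed. For $n\le n^*$,
\[
\rho_1\le s_{\rho_1}(m_0)\le\gamma^ns_{\rho_1}(m_n)-\rho_1\Gamma_n ,
\]
so $s_{\rho_1}(m_n)\ge(n+1)\rho_1$. By (\ref{e:facts}), a tree felled at age $n\le k$ therefore has $s_{\rho_1}(m_n)-m_n\ge(n+1)\rho_1/2$. Such a tree belongs to $X_t$ for exactly $n+1$ epochs. Let $D_t$ be the number of doomed trees in $X_t$. Since $(1-\alpha)\alpha^t\ge c/H$ for $t\le k$, inequality (\ref{e:upper}) yields
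\[
\sum_{t\le k}\EE\left[e(Z_t)+D_t\right]\le C\eps NH .
\]
A tree admitted by epoch $k$ is doomed, dies by epoch $k$, or belongs to $Y_k$. The expected number of such trees is thus at most $C\eps NH+p_dkN+N\le C\eta NH$. As $e(Y_t)=e(Z_t)+n(I_{t+1})$,
\begin{equation}
\sum_{t<k}\EE\left[e(Y_t)+D_t\right]\le C\eta NH .
\label{e:sum}
\end{equation}
Choose deterministic epochs $t_1\in[1,k/4]$ and $t_2\in[3k/4,k)$ at which $\EE[e(Y_t)+D_t]\le C\eta N$.

Let $\delta=C_3\eta$, where the constant $C_3$ is chosen below. For large $H$ we have $4\delta\le\delta_0$. Generate the natural deaths from independent coin tosses, one for each tree and each transition, whether or not the tree is still standing. Call $y\in Y_{t_1}$ a {\em cage} if
\begin{itemize}
\item its gap in $Y_{t_1}$ is less than $\delta$;
\item the coins of $y$ call for a death between $t_1$ and $t_2$, and those of its six nearest neighbours in $Y_{t_1}$ do not;
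\item none of these neighbours is doomed.
\end{itemize}
Given the history up to $Y_{t_1}$, the second requirement has probability at least $c$, because $H/5\le t_2-t_1\le H/2$. The third excludes at most $6D_{t_1}$ points. By Lemma~\ref{l:geom}(a), the expected number of cages is at least
\[
c\left(N-C\eta N/\delta\right)-C\eta N .
\]
For a suitably large $C_3$ and all large $H$, this is at least $cN/2$.

If $y$ is a cage, then $y\notin Y_{t_2}$, while its six neighbours belong to $Y_t$ for all $t\in[t_1,t_2]$. The cages located in $F(Y_{t_2})$ form an admissible pattern together with $Y_{t_2}$, so there are at most $e(Y_{t_2})$ of them. For every other cage $y$ there is a tree $u\in Y_{t_2}$ with $|u-y|\le1$, which must have been admitted after $t_1$. It is more than $1$ away from each of the six neighbours, so (\ref{e:step}) gives
\[
1<(1+\delta)^2-0.7\,|u-y| ,
\]
whence $|u-y|<3\delta$. Distinct cages therefore give distinct trees $u$. Each of them was $4\delta$-tight at birth with respect to two trees that were already standing.

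The expected number of such births up to epoch $k$ is thus at least $cN/2-C\eta N$. By the last assertion of Lemma~\ref{l:rare} and (\ref{e:sum}), it is at most $C\delta^2\eta NH\le C\eta^3NH$. Hence $\eta\ge cH^{-1/3}$ for large $H$, and the same follows for $\eps=\eta-1/H$.
\end{proof}

\subsection{Comparison with French thinning}

A {\em mark rule} retains a point if and only if its mark lies in a given Borel set. This class contains French and German thinning at any threshold, with all trees in the chosen range felled. It also contains deterministic rules with separate thresholds in several mark strata.

\begin{cor}\label{c:french}
In the setting of Theorem~\ref{t:logistic}, let $B$ be the Strauss hard core process with a fixed activity $\zeta$. There is a constant $c>0$ such that, for all large $H$, every mark rule has loss at least $c$.
\end{cor}

\begin{proof}
Under a mark rule, all trees that live long enough are felled at the same age $n\le\infty$. If $n\le H/2$, then $r_t\le N\rho_1/2$ by (\ref{e:facts}), so the loss is at least $1/2$.

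If $n>H/2$, the surviving points of $B_1$ belong to $Y_t$ for $1\le t\le H/2$. The second order product density of $B$ is at least $\zeta^2e^{-2\pi\zeta}$ on admissible pairs. So the expected number of pairs in $B_1$ at a distance in $[1.2,1.6]$ is at least $cN$. Each pair survives up to epoch $H/2$ with probability at least $e^{-\kappa_2}$, and each point belongs to a bounded number of pairs.

Both members of such a pair have gap $\delta_0$. Otherwise (\ref{e:step}) would give two distinct points less than $1$ apart, because $D^2-1.7D+1.03<1$ for $D\in[1.2,1.6]$. By Lemma~\ref{l:geom}(a), $\EE\,e(Y_t)\ge cN$ for $1\le t\le H/2$. Hence $\av{e(Y_t)}\ge c$, and (\ref{e:mu}) completes the proof.
\end{proof}

\section{Conclusion}

For Poisson births and logistic growth, the size of a tree is all that matters for the decision to fell it \cite{Lies24}. We have shown that this fails under a hard core constraint with Strauss births and long rotations. Rules based on size alone then lose a fixed fraction of the attainable reward, and nearly optimal stands are crystalline. French thinning at a Faustmann threshold becomes asymptotically optimal once it is combined with the removal of badly placed seedlings. Under (B1) and (B2), the best lattice rule has a loss within a constant factor of the minimum for all growth functions and mark distributions.

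We have not identified the exact optimal policy, and the constants in our lower bounds are far from sharp. It would be interesting to know whether $H^{1/3}\eps^*$ converges for Strauss births in large windows, and whether optimal stands keep their orientation over distances beyond order $1/\eps^*$. Lattice rules use absolute coordinates, so one may also ask what can be achieved by thinnings that see only inter-point distances within a bounded range. Finally, models in which the exclusion distance or the growth rate depends on the sizes of neighbouring trees would require a different packing bound.

\end{document}
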